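# Subspace Learning on Individual Data Streams: Global Convergence of a Hebbian/Anti-Hebbian Network Without Independence or Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hebbian/anti-Hebbian network of Pehlevan, Hu and Chklovskii reduces the dimension of streaming data using local learning rules. Its authors showed that, for independent and identically distributed inputs, a stationary state can be linearly stable only if it projects onto the principal subspace. Global convergence has since been proved for a differential equation in which the data are averaged out. Here we prove it for the unmodified network on individual data streams. For every bounded input sequence whose sample covariance has a positive definite limit, and for almost every initial state, the neural filters become an orthonormal basis of a principal subspace. No independence, mixing, eigenvalue gap or small initial learning rate is required. Given a gap and a sufficiently fast converging sample covariance, the error of an $m$-neuron network is asymptotic to a nonzero multiple of $T^{-(1-\lambda_{m+1}/\lambda_m)}$. Boundedness can be replaced by input noise and a moment condition, but a counterexample shows that it cannot simply be dropped.

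## 1 Introduction

A sensory circuit does not receive independent samples. Successive stimuli are correlated over many time scales, and the circuit cannot shuffle them. A theory of neural dimensionality reduction should therefore say what a learning rule does on the particular sequence it receives.

Oja (1982) showed how a single Hebbian neuron can extract the leading principal component. Földiák (1989) proposed a multineuron network with anti-Hebbian lateral connections. Pehlevan, Hu and Chklovskii (2015) derived a network of this kind from the strain cost of multidimensional scaling. Its learning rates are set by cumulative neural activity. Their main result, Theorem 3 of that paper, assumes independent and identically distributed (i.i.d.) inputs and convergence to a stationary state. It concludes that linear stability forces the filters to span the principal subspace. They left open whether such a state is reached, and how fast.

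Later analyses concern averaged dynamics. Pehlevan, Sengupta and Chklovskii (2018) studied linear stability for a family of learning rate ratios. Centorrino, Bullo and Russo (2025) obtained offline convergence with separated time scales, subject to two conjectures. The closest result to ours is due to Lipshutz and Lipshutz (2026). For a positive definite covariance with an eigenvalue gap, they proved that the averaged differential equation reaches the principal subspace from almost every initial state. As they note, passing to the online algorithm requires further conditions, such as a lower bound on the spectrum of the lateral matrix.

More is known for Oja's algorithm, whose multineuron form is nonlocal. There are finite-sample bounds for i.i.d. inputs (Balsubramani et al., 2013; Allen-Zhu and Li, 2017). The leading component has also been treated for stationary time series, with downsampling (Chen et al., 2018), and for Markov chains (Kumar and Sarkar, 2023). These results rely on a probabilistic model of the data.

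In this paper we analyze the original discrete network on a fixed input sequence. For bounded inputs, the only assumption is that the sample covariance converges to a positive definite matrix. Almost every initial state then leads to a principal subspace, and the normalized strain of the online outputs tends to the offline optimum.

The main obstacle is that some direction of the output space may stay nearly silent. Its effective learning rate then remains too large for averaging to apply. We exclude this with a volume argument. An exact formula for the Jacobian of one update shows that silence expands volume faster than the reachable part of the state space grows.

Section 2 collects the properties of the update that we need. Section 3 proves convergence, and Section 4 determines its speed. Section 5 constructs streams on which learning fails. The longer proofs are in the Appendix.

## 2 The network as an iteration of smooth maps

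The network has $n$ inputs and $m<n$ outputs. Its feedforward weights are $W$, and its lateral weights are $M$, with zero diagonal. On input $x_t$, the activity settles at $y_t=(I+M_{t-1})^{-1}W_{t-1}x_t$. Then

$$
\begin{aligned}
D_{t,i}&=D_{t-1,i}+y_{t,i}^2,\\
W_{t,ij}&=W_{t-1,ij}+y_{t,i}(x_{t,j}-W_{t-1,ij}y_{t,i})/D_{t,i},\\
M_{t,ij}&=M_{t-1,ij}+y_{t,i}(y_{t,j}-M_{t-1,ij}y_{t,i})/D_{t,i}\qquad(j\ne i).
\end{aligned}\tag{1}
$$

Regard $D$ as a diagonal matrix, and put $A=DW$, $B=D(I+M)$ and $Z=(A,B)$. Then (1) is exactly $Z_t=\Psi_{x_t}(Z_{t-1})$, where

$$
\Psi_x(A,B)=(A+yx^\top,\;B+yy^\top),\qquad y=Fx,\qquad F=B^{-1}A.\tag{2}
$$

The rows of $F$ are the *neural filters*. In the derivation of the network, $B$ is a sum of outer products of outputs. We accordingly take $B_0$ to be symmetric positive definite.

The state space $\mathcal S$ of such pairs is open in $\mathbb R^d$, with $d=mn+m(m+1)/2$. "Almost every" and "null" refer to Lebesgue measure on $\mathcal S$. The stream is fixed first, and a *run* is the sequence of states generated from some $Z_0$. We assume throughout that

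$$
C_T:=\frac1T\sum_{t\le T}x_tx_t^\top\longrightarrow C\succ0.\tag{3}
$$

The eigenvalues of $C$ are $\lambda_1\ge\dots\ge\lambda_n$. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the spectral norm, and $\mu^\pm=\max(\pm\mu,0)$. Constants $c,c'>0$ may change from line to line but do not depend on time.

### 2.1 Exact identities

Define

$$
b_t=\lambda_{\min}(B_t),\quad \mu_t=|x_t|^2-|y_t|^2,\quad \theta_t=y_t^\top B_{t-1}^{-1}y_t,\quad r_t=x_t-F_{t-1}^\top y_t,
$$

and let $N=AA^\top-B^2$ and $K=A^\top B^{-1}A$. The sequence $b_t$ is nondecreasing. Put $\rho_0=1+\|N_0\|/b_0$ and $\rho_T=\max(\rho_0,|x_1|^2,\dots,|x_T|^2)$.

**Lemma 1.** *Every run satisfies*

$$
N_t=N_{t-1}+\mu_ty_ty_t^\top,\qquad K_t=K_{t-1}+x_tx_t^\top-\frac{r_tr_t^\top}{1+\theta_t},\tag{4}
$$

$$
|y_t|^2\le(1+\rho_t/b_{t-1})|x_t|^2,\qquad |r_t|^2\le\mu_t+\rho_t\theta_t,\qquad \mu_t^-\le\rho_t\theta_t,\tag{5}
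$$

$$
\rho_T=o(T),\qquad |Z_T|=o(T^2),\qquad \sum_{t\le T}\log(1+\theta_t)=O(\log T).\tag{6}
$$

*Proof.* The first identity follows by expanding (2) and using $A_{t-1}x_t=B_{t-1}y_t$. The second is the usual recursive least squares identity. To verify it, substitute $A_t=B_tF_{t-1}+y_tr_t^\top$ into $K_t$ and use $y_t^\top B_t^{-1}y_t=\theta_t/(1+\theta_t)$.

Summing the first identity gives $N_t\preceq\rho_tB_t$, that is, $F_tF_t^\top\preceq I+\rho_tB_t^{-1}$. This gives the first bound in (5). It also gives the second, because
$$|r_t|^2=|x_t|^2-2|y_t|^2+y_t^\top F_{t-1}F_{t-1}^\top y_t.$$
The third bound follows from the second.

By (3), $|x_T|^2=o(T)$, so $\rho_T=o(T)$. Next,
$$\operatorname{tr}B_T\le\operatorname{tr}B_0+(1+\rho_T/b_0)\,T\operatorname{tr}C_T=o(T^2),$$
and $A_TA_T^\top\preceq B_T^2+\rho_TB_T$. Finally, $\det B_t=(1+\theta_t)\det B_{t-1}$. ∎

### 2.2 How one input changes volume

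**Lemma 2.** *Let $H=B+\mu I-yy^\top$, where $\mu=|x|^2-|y|^2$. The Jacobian determinant of $\Psi_x$ at $Z$ is*

$$
j(Z,x)=\det H/\det B.\tag{7}
$$

*Moreover:*

*(a) Each state has at most $3^m$ preimages at which $j\ne0$.*

*(b) Each state has at most one preimage at which $H\succ0$.*

*(c) The zero set of $j(\cdot,x)$ is null, and the preimage of a null set under $\Psi_x$ is null.*

*Proof.* The derivative of $\Psi_x$ is $I+\mathcal U\mathcal V$, where
$$\mathcal V(\delta A,\delta B)=B^{-1}(\delta A\,x-\delta B\,y),\qquad \mathcal U\eta=(\eta x^\top,\ \eta y^\top+y\eta^\top).$$
Since $\mathcal V\mathcal U=B^{-1}(\mu I-yy^\top)$, the identity $\det(I+\mathcal U\mathcal V)=\det(I+\mathcal V\mathcal U)$ gives (7).

(a) A preimage of $(A',B')$ is determined by its output $y$, which solves
$$\big(B'+(|x|^2-|y|^2)I\big)y=A'x.$$
These are $m$ cubic equations with Jacobian matrix $B'+\mu I-2yy^\top=H$. By Bézout's theorem they have at most $3^m$ nondegenerate solutions.

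(b) If $H\succ0$, then $B'+\mu I\succ0$ and $y=(B'+\mu I)^{-1}A'x$. The function
$$\chi(\nu)=\nu+|(B'+\nu I)^{-1}A'x|^2$$
is convex for $\nu>-\lambda_{\min}(B')$, and $\chi(\mu)=|x|^2$. Also $\chi'(\mu)=1-2y^\top(B'+\mu I)^{-1}y>0$, because $H\succ0$. A convex function takes a given value with positive slope at most once. Thus $\mu$ and $y$ are unique.

(c) The function $j(\cdot,x)$ is analytic on the connected set $\mathcal S$ and positive where $A=0$. Its zero set is therefore null. Off that set, $\Psi_x$ is a local diffeomorphism. ∎

### 2.3 Averaging along a single stream

The normalized state is $z_T=Z_T/T$. Its averaged equation, in logarithmic time, is

$$
\dot A=FC-A,\qquad \dot B=FCF^\top-B.\tag{8}
$$

Up to a constant change of time scale, this is the equation analyzed by Lipshutz and Lipshutz (2026). Its flow $\varphi_s$ is defined on $\mathcal S$ for all $s\ge0$. Indeed, $B(s)\succeq e^{-s}B(0)$, so $A$, and then $B$, are bounded on bounded time intervals.

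Let $\Phi_{T,t}$ be the smooth map taking $z_T$ to $z_t$. Put $\varepsilon_T=1/T+\sup_{t\ge T}\|C_t-C\|$.

**Lemma 3.** *On each compact subset of $\mathcal S$, the difference $\Phi_{T,t}-\varphi_{\log(t/T)}$ and its first derivative are $O(\varepsilon_T)$ as $T\to\infty$, uniformly for $T\le t\le2T$.*

*Proof.* See Appendix A.1. This is pathwise averaging in the manner of Kushner and Clark (1978). ∎

We abbreviate $\zeta_k=z_{2^k}$, $\Phi_k=\Phi_{2^k,2^{k+1}}$ and $\Phi=\varphi_{\log2}$.

## 3 Almost every run learns a principal subspace

Does the network reach the states that linear stability singles out? We answer in three steps. Almost every run keeps all output directions in use (Theorem 1). Every such run approaches orthonormal filters spanning $m$ eigenvectors of $C$ (Theorem 2). Almost none selects nonprincipal eigenvectors (Theorem 3).

### 3.1 Preliminaries

**Definition 1.** A run is *active* if $|y_T|^2=o(T)$ and $\limsup b_T/T>0$.

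A run is active whenever $B_T/T$ has a positive definite limit, as it does in the stationary state assumed by Pehlevan et al. (2015).

Besides bounded streams, we treat one class of unbounded ones.

**Definition 2.** A random stream is *noisy* if both of the following hold.

- Almost surely, it satisfies (3) and $\sup_T T^{-1}\sum_{t\le T}|x_t|^p<\infty$ for some $p>2$.
- The conditional law of $x_t$ given the earlier inputs has a density bounded by a fixed constant.

Examples include nondegenerate i.i.d. Gaussian inputs and stationary Gaussian autoregressions with nonsingular innovations.

### 3.2 No output direction falls silent

Write $j_t=j(Z_{t-1},x_t)$. Call step $t$ *regular* if $\theta_t\le1/4$ and $\mu_t\ge-b_{t-1}/4$. At a regular step, $H\succeq B_{t-1}/2$. Define

$$
w_t=\begin{cases}\log|j_t|&\text{at a regular step},\\ \log|j_t|-\log(3^mt^2)&\text{otherwise}.\end{cases}
$$

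The penalty accounts for the possible loss of injectivity at irregular steps.

**Lemma 4.** *For almost every $Z_0$, and all sufficiently large $T$,*

$$
\sum_{t\le T}w_t\le(2d+2)\log T.\tag{9}
$$

*Proof.* Fix $T$ and $J\subseteq\{1,\dots,T\}$. Let $E_J$ be the set of initial states for which $j_1\cdots j_T\neq0$, $|Z_T|\le T^2$, and the irregular steps up to time $T$ are exactly those in $J$.

By Lemma 2, the map $Z_0\mapsto Z_T$ is at most $3^{m|J|}$-to-one on $E_J$. The change of variables formula gives
$$\int_{E_J}\prod_{t\le T}|j_t|\,dZ_0\le c\,3^{m|J|}T^{2d}.$$
Put $U_T=\mathbf 1\{|Z_T|\le T^2\}\exp\sum_{t\le T}w_t$. Summing over $J$,
$$\int_{\mathcal S}U_T\,dZ_0\le cT^{2d}\prod_{t\le T}(1+t^{-2})\le c'T^{2d}.$$
Hence $\sum_TT^{-2d-2}U_T$ is finite almost everywhere, and its terms tend to zero. By (6), the indicator is eventually one. ∎

**Theorem 1.** *On a bounded stream satisfying (3), almost every run is active. On a noisy stream, the same statement holds with probability one.*

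*Proof sketch.* The full proof is in Appendix A.2. Because $m<n$, the outputs miss a fixed fraction of the input energy, so $\sum_{t\le T}\mu_t^+\ge cT$. By (7), missed energy expands volume at a rate of about $\mu_t^+/b_{t-1}$. After accounting for the steps that contract volume, (9) gives $\sum_{t\le T}1/b_{t-1}=O(\log T)$. This is incompatible with $b_T=o(T)$.

### 3.3 Neural filters become orthonormal and span eigenvectors

Let $\mathcal M=\{z\in\mathcal S:N=0\}$ be the set of states with orthonormal filters. It contains the following equilibria of (8):
$$\mathcal E=\{(FC,\,FCF^\top):FF^\top=I,\ F^\top FC=CF^\top F\}.$$

The flow commutes with the maps $(A,B)\mapsto(RAO^\top,RBR^\top)$, where $R$ and $O$ are orthogonal and $OC=CO$. Under this compact group, $\mathcal E$ splits into finitely many orbits, indexed by the eigenvalues of $C$ on the filter space. Each orbit is a compact smooth manifold. Exactly one, denoted $\Gamma_*$, corresponds to $\lambda_1,\dots,\lambda_m$. Its filter spaces are the *principal subspaces*.

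The identity $\dot N=-2N$ and the use of $\mathcal M$ are due to Lipshutz and Lipshutz (2026). On $\mathcal M$ we use the potential $V=|K-C|^2$. The projected equation for $K$ below is familiar from dynamical low-rank approximation (Koch and Lubich, 2007).

**Lemma 5.** *The flow preserves $\mathcal M$. On $\mathcal M$,*
$$B(s)\succeq e^{-s}B(0)+(1-e^{-s})\lambda_nI,$$
*and $V(\Phi z)<V(z)$ unless $z\in\mathcal E$.*

*Proof.* Equation (8) and $A=BF$ give $\dot N=-2N$. On $\mathcal M$ we have $FCF^\top\succeq\lambda_nI$, which gives the bound on $B(s)$.

Let $P=F^\top F$ and $Q=I-P$. These are orthogonal projections, and $QK=0$. Differentiating $K$ gives
$$\dot K=CP+PC-PCP-K=(C-K)-QCQ.$$
Since $Q\dot KQ=0$, we obtain $\dot V=-2|\dot K|^2$. If $\dot K=0$, then $QCP=0$ and $K=PCP$. Hence $P$ commutes with $C$, $B=FKF^\top=FCF^\top$, and $A=BF=FC$. ∎

**Theorem 2.** *For every active run there is an orbit $\Gamma\subseteq\mathcal E$ with $\operatorname{dist}(z_T,\Gamma)\to0$.*

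*Proof.* Activity and (6) imply $\eta_T:=\max(\rho_0,|\mu_1|,\dots,|\mu_T|)=o(T)$. By (4),
$$\|F_TF_T^\top-I\|\le\eta_T/b_T,\qquad F_T^\top B_TF_T=K_T\preceq K_0+TC_T.$$
Consequently, along any times tending to infinity at which $b_T\ge\beta T$ for a fixed $\beta>0$, the state $z_T$ approaches the compact set
$$\mathcal M_\beta=\{z\in\mathcal M:\beta I\preceq B\preceq\lambda_1I\}.$$

Choose $0<\beta<\min(\lambda_n,\limsup b_T/T)$. By Lemma 5, $\Phi$ sends $\mathcal M_\beta$ to states with $B\succeq\frac12(\beta+\lambda_n)I$. By Lemma 3, for large $T$, the inequality $b_T\ge\beta T$ therefore implies $b_{2T}\ge2\beta T$. Induction and monotonicity give $b_T\ge\beta T/2$ for all large $T$. Thus $z_T$ approaches $\mathcal M_{\beta/2}$, and $\zeta_{k+1}=\Phi(\zeta_k)+o(1)$.

We finish with a standard Lyapunov argument (compare Benaïm, 1999). Let $v_k=V(\zeta_k)$, and let $v$ lie outside the finite set $V(\mathcal E)$. By Lemma 5 and compactness, there is $\delta>0$ such that, for large $k$,
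$$v_{k+1}<v_k+\delta\ \text{ always},\qquad v_{k+1}\le v_k-\delta\ \text{ if }|v_k-v|\le\delta.$$
So for large $k$, $v_k<v$ implies $v_{k+1}<v$. Such levels $v$ are dense, so $v_k$ converges.

Every limit point $\zeta$ of $(\zeta_k)$ then satisfies $V(\Phi\zeta)=V(\zeta)$, and so lies in $\mathcal E$. It follows that $\zeta_{k+1}-\zeta_k\to0$. Distinct orbits are a positive distance apart, so $\zeta_k$ approaches just one of them. Lemma 3 covers the times between powers of two. ∎

### 3.4 Nonprincipal subspaces attract only a null set

We need two more lemmas. The first restates the linear analysis of Pehlevan et al. (2015, 2018) in our variables.

**Lemma 6.** *At $p\in\mathcal E$, the linearization $L_p$ of (8) is diagonalizable. Perturbations of $A$ orthogonal to the filter space have eigenvalues $\lambda_j/\lambda_i-1$. Here $\lambda_i$ ranges over the eigenvalues of $C$ on the filter space, and $\lambda_j$ over those on its complement. Rotations of the outputs have eigenvalue $0$. The remaining eigenvalues are $-1$ and $-2$.*

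*Proof.* See Appendix A.3. ∎

The second lemma uses the classical method of invariant cones. Related avoidance theorems for time-dependent iterations are given by Panageas et al. (2019), Muşat and Boumal (2026) and Qiu et al. (2026). We give a direct proof because our errors may vanish arbitrarily slowly, and a run may keep moving along its limiting orbit.

**Lemma 7.** *For each orbit $\Gamma\ne\Gamma_*$ in $\mathcal E$, the initial states with $\operatorname{dist}(z_T,\Gamma)\to0$ form a null set.*

*Proof.* See Appendix A.4. ∎

The main result follows.

**Theorem 3.** *Let $1\le m<n$, and let the stream satisfy (3).*

*(i) If the stream is bounded, then $\operatorname{dist}(z_T,\Gamma_*)\to0$ for almost every initial state.*

*(ii) If the stream is noisy, the same statement holds with probability one.*

*(iii) On any stream satisfying (3), every active run approaches $\Gamma_*$, apart from a null set of initial states.*

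*Whenever a run approaches $\Gamma_*$, we have $F_TF_T^\top\to I$, and $F_T^\top F_T$ approaches the set of orthogonal projections onto principal subspaces. Moreover, with $X=[x_1,\dots,x_T]$ and $Y=[y_1,\dots,y_T]$,*

$$
\frac1{T^2}\,|X^\top X-Y^\top Y|^2\longrightarrow\sum_{j>m}\lambda_j^2,\tag{10}
$$

*which is the limit of the optimal offline strain.*

*Proof.* Theorem 2 and Lemma 7 give (iii). Theorem 1 then gives (i) and (ii). The statements about $F_T$ follow by continuity. The left side of (10) equals
$$|C_T|^2-2\,|(A_T-A_0)/T|^2+|(B_T-B_0)/T|^2,$$
and on $\Gamma_*$ we have $|A|^2=|B|^2=\sum_{i\le m}\lambda_i^2$. By the Eckart–Young theorem, the offline minimum is $\sum_{j>m}\lambda_j(C_T)^2$. ∎

*Remark.* The theorem covers the initialization $M_0=0$, for almost every $(W_0,D_0)$. Indeed, the set of failing initial states is invariant under rotations of the outputs. The map $(R,A,D)\mapsto(RA,RDR^\top)$ is a local diffeomorphism wherever the diagonal entries of $D$ are distinct. The failing set is therefore null within the slice of diagonal $B_0$.

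## 4 An eigenvalue ratio sets the speed of learning

Suppose that $\lambda_m>\lambda_{m+1}$. Let $P_*$ be the projection onto the principal subspace, and put
$$g=1-\lambda_{m+1}/\lambda_m,\qquad e_T=|F_T^\top F_T-P_*|.$$
The subspace error measured in the simulations of Pehlevan et al. (2015) is $e_T^2$.

**Theorem 4.** *Apart from a null set of initial states, every run approaching $\Gamma_*$ has the following properties.*

*(i) For every $g'>g$, $\limsup T^{g'}e_T=\infty$.*

*(ii) Suppose $\|C_T-C\|=O(T^{-\alpha})$ with $0<\alpha\le1$. Then $W_T$ and $M_T$ converge, and $e_T=O(T^{-\min(\alpha,g)})$, with an extra factor $\log T$ when $\alpha=g$.*

*(iii) If in addition $\alpha>g$, then $T^ge_T$ has a finite nonzero limit.*

*Proof.* See Appendix A.5. ∎

For example, present a finite data set spanning $\mathbb R^n$ repeatedly, in any order within each pass. Then $\alpha=1$, so the exact exponent is always $g$.

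For bounded or Gaussian i.i.d. inputs, every $\alpha<1/2$ is allowed almost surely. If $\lambda_{m+1}>\lambda_m/2$, the exponent is again exactly $g$, and the network is polynomially slower than batch principal component analysis. Oja's rule shows a similar slowdown when its step size constant is too small (Balsubramani et al., 2013). In (1), that constant is fixed by the learning rule itself.

## 5 Streams on which learning fails

The exceptional set in Theorem 3 must depend on the stream, because every initial state fails on some periodic stream. Take an $m$-dimensional subspace $U$ containing the rows of $A_0$. Cycle through an orthonormal basis of $U$, followed by an orthonormal basis of $U^\perp$ multiplied by two. Inputs from $U^\perp$ produce no output, so the filters stay in $U$. Yet $U^\perp$ is the leading eigenspace.

Unbounded streams can defeat even a random initial state.

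**Theorem 5.** *For $m=1$ and $n=2$, there is a stream with $C_T\to\operatorname{diag}(3/8,5/8)$ and a nonempty open set of initial states for which $b_T=o(T)$ and $F_T^\top F_T$ does not converge.*

*Proof sketch.* The full proof is in Appendix A.6. Inputs nearly orthogonal to the filter keep a chosen run almost silent, but they drive nearby runs away from it. We construct a block of eleven large inputs whose derivative vanishes at the chosen state. Inserting this block occasionally pulls nearby runs back without changing the limiting covariance.

## 6 Discussion

On bounded inputs, convergence of the sample covariance to a positive definite matrix is enough for the Hebbian/anti-Hebbian network to learn. This covers almost every sample path of any bounded stationary ergodic process with nonsingular covariance, however long its memory. It also covers deterministic and adversarially ordered streams, provided they are chosen without knowledge of the random initial state. The stationary state assumed by Pehlevan et al. (2015) thus becomes a conclusion.

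Several limitations remain. The results are asymptotic, as they must be under (3) alone, since (3) allows any finite initial segment. We require $C\succ0$ and a symmetric positive definite $D_0(I+M_0)$. As in the original model, activity settles before each update. Unbounded random streams that are not noisy in the sense of Definition 2, including some i.i.d. streams, are covered only by the conditional statement of Theorem 3(iii). We do not know whether almost every run is active for every stationary ergodic input with finite nonsingular covariance.

## A Appendix

### A.1 Proof of Lemma 3

For symmetric $S$, let $G(A,B)[S]=(FS,FSF^\top)$. This is linear in $S$ and unchanged when the state is multiplied by a positive number. Thus $v_t=Z_t/T$ satisfies
$$v_t=v_{t-1}+T^{-1}G(v_{t-1})[x_tx_t^\top].$$
The solution of $v'=G(v)[C]$ with $v(1)=z$ is $v(u)=u\,\varphi_{\log u}(z)$.

For $z$ in the given compact set and $1\le u\le2$, these solutions fill a compact subset of $\mathcal S$. Multiply $G$ by a smooth compactly supported cutoff equal to one near this subset. Then $G$ is bounded and Lipschitz, and
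$$\sum_{T<t\le2T}|v_t-v_{t-1}|\le\frac cT\sum_{t\le2T}|x_t|^2=O(1).$$

Put $E_t=t(C_t-C)$. Then $x_tx_t^\top=C+E_t-E_{t-1}$, and $\|E_t\|\le2T\varepsilon_T$ on our interval. Summation by parts gives
$$
\sum_{s=T+1}^tG(v_{s-1})[E_s-E_{s-1}]
=G(v_{t-1})[E_t]-G(v_T)[E_T]-\sum_{s=T+1}^{t-1}\big(G(v_s)-G(v_{s-1})\big)[E_s],
$$
which is $O(T\varepsilon_T)$.

So $v_t$ is an Euler scheme of step $1/T$ with a cumulative perturbation $O(\varepsilon_T)$. Gronwall's inequality gives $|v_t-v(t/T)|=O(\varepsilon_T)$. In particular, for large $T$ the cutoff has no effect.

The pair $(v_t,\partial v_t/\partial v_T)$ obeys a recursion of the same form, with
$$\widetilde G(v,J)[S]=\big(G(v)[S],\ D_vG(v)[S]\,J\big).$$
The same argument therefore applies to the derivative. Multiplying by $T/t$ finishes the proof. ∎

### A.2 Proof of Theorem 1

In both cases, $T^{-1}\sum_{t\le T}|x_t|^p$ is bounded for some $p>2$. Hence $\rho_T=O(T^{2/p})$. By Lemma 2(c), we may assume that $j_t\ne0$ for all $t$. Write $\ell_t=\log(1+\theta_t)$.

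**Step 1. For almost every run, $|j_t|\ge t^{-c}$ for large $t$.**

Suppose the stream is bounded. By (5), $y_t$ and $\theta_t$ are bounded. The identity
$$\operatorname{tr}B_{t-1}^{-1}-\operatorname{tr}B_t^{-1}=|B_{t-1}^{-1}y_t|^2/(1+\theta_t)$$
telescopes, so $B_{t-1}^{-1}y_t\to0$. Hence $\theta_t\to0$, and $\mu_t^-\to0$ by (5). All late steps are therefore regular, and at these steps $j_t\ge2^{-m}$.

Suppose the stream is noisy, and fix $Z_0$. For a unit vector $\omega$, the function $s\mapsto j(Z_{t-1},s\omega)$ is a polynomial of degree at most $2m$ that equals one at zero. Write it as $\prod_i(1-s/s_i)$, with complex roots $s_i$.

Let $0<\delta\le1/2$ and $0\le s\le t$. If the polynomial has modulus at most $\delta^{2m}$ at $s$, then $|1-s/s_i|\le\delta$ for some $i$, and so $|s-s_i|\le2t\delta$. Such $s$ form a set of length at most $8mt\delta$. Integrating in polar coordinates and using the density bound,
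$$\Pr\big(|x_t|\le t,\ |j_t|\le\delta^{2m}\big)\le c\,t^n\delta.$$
Take $\delta=t^{-n-2}$. Since $|x_t|\le t$ eventually, the Borel–Cantelli lemma gives the claim almost surely for this $Z_0$. By Fubini's theorem, almost surely it holds for almost every $Z_0$.

The rest of the proof is deterministic. Fix a run satisfying Step 1 and (9).

**Step 2. A fixed fraction of the energy is missed.**

Sum the second identity in (4), and evaluate the resulting quadratic form on a unit vector in $\ker A_T$. Together with (5) and $\theta/(1+\theta)\le\log(1+\theta)$, this gives
$$T\lambda_{\min}(C_T)\le\sum_{t\le T}\frac{|r_t|^2}{1+\theta_t}\le\sum_{t\le T}\mu_t^++\rho_T\sum_{t\le T}\ell_t.$$
The last term is $o(T)$. Also $\mu_t^+-\min(\mu_t^+,R)\le R^{1-p/2}|x_t|^p$. We can therefore fix $R$ so that, for large $T$,
$$\sum_{t\le T}\min(\mu_t^+,R)\ge\lambda_nT/2.\tag{11}$$
Put $h_t=\min(\mu_t^+,R)/(1+R/b_0)$. Then
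$$h_t/b_{t-1}\le\min\big(1,\ \log(1+\mu_t^+/b_{t-1})\big).$$

**Step 3. A lower bound on $w_t$.**

At a regular step, $B_{t-1}+\mu_tI\succeq\frac34B_{t-1}$, and
$$j_t=\det(I+\mu_tB_{t-1}^{-1})\,\big(1-y_t^\top(B_{t-1}+\mu_tI)^{-1}y_t\big).$$
It follows that
$$w_t\ge(h_t-2m\mu_t^-)/b_{t-1}-2\theta_t.$$
Whenever $\theta_t\le1/4$, we have $\theta_t\le2\ell_t$, and hence $\mu_t^-\le2\rho_t\ell_t$.

At a late irregular step, Step 1 gives $w_t\ge h_t/b_{t-1}-c\log t$. If such a step has $\theta_t\le1/4$, then
$$1<4\mu_t^-/b_{t-1}\le8\rho_t\ell_t/b_{t-1}.$$
Combining the cases, for all large $t$,

$$
w_t\ge\frac{u_t}{b_{t-1}}-4\ell_t-c\,\mathbf 1\{\theta_t>1/4\}\log t,\qquad u_t:=h_t-c\rho_t\ell_t\log t.\tag{12}
$$

**Step 4. Summation.**

We have $\sum_{t\le T}\rho_t\ell_t\log t=O(T^{2/p}\log^2T)=o(T)$. By (11), there is $\gamma>0$ such that the partial sums of $u_t-\gamma$ are bounded below. The weights $1/b_{t-1}$ are positive and nonincreasing. Summation by parts therefore shows that the partial sums of $(u_t-\gamma)/b_{t-1}$ are also bounded below.

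Let $n_T$ count the steps $t\le T$ with $\theta_t>1/4$. Equations (6), (9) and (12) give

$$
\sum_{t\le T}\frac1{b_{t-1}}=O\big((1+n_T)\log T\big).\tag{13}
$$

By (6), $n_T=O(\log T)$. Since $b_t$ is nondecreasing, (13) implies $b_{T-1}\ge cT/\log^2T$. Thus $\rho_t/b_{t-1}\to0$. By (5), $|y_t|^2=o(t)$ and $\theta_t\le|y_t|^2/b_{t-1}\to0$.

Consequently $n_T$ is bounded, and (13) improves to $O(\log T)$. This rules out $b_T=o(T)$, so the run is active. ∎

### A.3 Proof of Lemma 6

Choose orthonormal coordinates in which $C=\operatorname{diag}(\Lambda,\Lambda')$ is diagonal and $p=([\Lambda,0],\Lambda)$. Write $\delta A=[\delta A_1,\delta A_2]$. Then $\delta F=\Lambda^{-1}[\delta A_1-\delta B,\ \delta A_2]$. With $E=\Lambda^{-1}(\delta A_1-\delta B)\Lambda$, the linearized equations are
$$\delta\dot A_2=\Lambda^{-1}\delta A_2\Lambda'-\delta A_2,\qquad \delta\dot A_1=E-\delta A_1,\qquad \delta\dot B=E+E^\top-\delta B.$$
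The first equation is diagonal, with the stated eigenvalues.

In the remaining block there are two families of eigenvectors:

- The rotations $(\delta A_1,\delta B)=(\Omega\Lambda,\ \Omega\Lambda-\Lambda\Omega)$, with $\Omega$ skew-symmetric, have eigenvalue $0$.
- The perturbations $\delta A_1=\delta B$ have eigenvalue $-1$.

Together they span a space of dimension $m^2$. By counting dimensions, this space is the kernel of
$$\delta N=(\delta A_1-\delta B)\Lambda+\Lambda(\delta A_1-\delta B)^\top,$$
which maps onto the symmetric matrices. Since $\dot N=-2N$, the linearization acts on the quotient as $-2I$. The eigenvalue $-2$ differs from $0$ and $-1$, so the block is diagonalizable. ∎

### A.4 Proof of Lemma 7

**Step 1. Invariant cones.**

The operators $L_p$, $p\in\Gamma$, are conjugate to one another. Their spectral projections $\Pi_p^\nu$ are fixed polynomials in $L_p$, and so are continuous in $p$. Since $\Gamma\ne\Gamma_*$, Lemma 6 gives a positive eigenvalue. Define
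$$|v|_p^+=\sum_{\nu>0}|\Pi_p^\nu v|,\qquad |v|_p^0=\sum_{\nu\le0}|\Pi_p^\nu v|,\qquad \mathcal C_p=\{v:|v|_p^+\ge|v|_p^0\}.$$
The cone $\mathcal C_p$ has nonempty interior. On it, $|v|_p^+$ is comparable to $|v|$, uniformly in $p$.

The derivative $D\Phi(p)=2^{L_p}$ multiplies $|\cdot|_p^+$ by at least a fixed factor greater than one, and does not increase $|\cdot|_p^0$. Lemma 3, compactness and the mean value inequality therefore give $\delta>0$, $\sigma>1$, $\kappa>1$ and $k_0$ with the following property.

Let $k\ge k_0$, $p,p'\in\Gamma$ and $v\in\mathcal C_p$. Suppose that $p'$, $z$ and $z+v$ lie within $2\delta$ of $p$. Then $v'=\Phi_k(z+v)-\Phi_k(z)$ satisfies

$$
v'\in\mathcal C_{p'},\qquad |v'|_{p'}^+\ge\sigma|v|_p^+,\qquad |v'|\le\kappa|v|.\tag{14}
$$

**Step 2. The cones point away from $\Gamma$.**

The tangent space of $\Gamma$ at $p$ lies in $\ker L_p$, so it meets $\mathcal C_p$ only at zero. Short chords of $\Gamma$ are uniformly close to tangent. After reducing $\delta$, we thus have $p+v\notin\Gamma$ for all $v\in\mathcal C_p$ with $0<|v|\le\kappa\delta$. By compactness, there is $\epsilon\in(0,\delta)$ with

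$$
\operatorname{dist}(p+v,\Gamma)>2\epsilon\qquad(p\in\Gamma,\ v\in\mathcal C_p,\ \delta\le|v|\le\kappa\delta).\tag{15}
$$

Reduce $\epsilon$ and increase $k_0$ so that $|\Phi_k(z)-z|+2\epsilon\le2\delta$ whenever $k\ge k_0$ and $\operatorname{dist}(z,\Gamma)\le\epsilon$.

**Step 3. Trapped states form a null set.**

For $l\ge k_0$, let $\mathcal X_l$ be the closed set of states $\zeta_l$ whose iterates $\zeta_k$, $k\ge l$, all lie within $\epsilon$ of $\Gamma$. Given such a state, let $p_k\in\Gamma$ be a point nearest to $\zeta_k$. Then $|p_{k+1}-p_k|\le2\delta$.

Suppose $\tilde\zeta_l\in\mathcal X_l$ and $v_l=\tilde\zeta_l-\zeta_l$ lies in $\mathcal C_{p_l}$, with $0<|v_l|\le\delta$. By (14), the differences $v_k=\tilde\zeta_k-\zeta_k$ stay in $\mathcal C_{p_k}$ and grow until $\delta<|v_k|\le\kappa\delta$. But $p_k+v_k$ is within $\epsilon$ of $\tilde\zeta_k$, and hence within $2\epsilon$ of $\Gamma$. This contradicts (15).

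Every point of $\mathcal X_l$ is therefore the vertex of a truncated solid cone containing no other point of $\mathcal X_l$. So $\mathcal X_l$ has no Lebesgue density point, and is null. A run approaching $\Gamma$ has $\zeta_l\in\mathcal X_l$ for some $l$. Lemma 2(c) finishes the proof. ∎

### A.5 Proof of Theorem 4

**Step 1. Removing rotations.**

Use the coordinates of Appendix A.3 with $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$. Because of the gap, $\Gamma_*$ consists of the output rotations of $p_*=([\Lambda,0],\Lambda)$.

Write $A=[A_1,A_2]$. By polar decomposition, a state with $A_1$ invertible is uniquely a rotation of a state with $A_1$ symmetric positive definite. Call the latter state $\pi(z)$. The map $\pi$ is a smooth submersion onto this slice.

The network commutes with rotations. So for large $k$, $\xi_k=\pi(\zeta_k)-p_*$ obeys
$$\xi_{k+1}=f_k(\xi_k),\qquad f_k(\xi)=\pi\Phi_k(p_*+\xi)-p_*.$$
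Define $f$ in the same way from $\Phi$. Then $f(0)=0$, and near zero $f_k-f$ and its derivative are $O(\varepsilon_{2^k})$.

The derivative of $\pi$ at $p_*$ removes exactly the rotation directions and leaves $\delta A_2$ unchanged. Split $\xi=(u,v)$, where $u$ consists of the entries of $\delta A_2$ with $\lambda_i=\lambda_m$ and $\lambda_j=\lambda_{m+1}$. Since $0<g<1$, Lemma 6 gives
$$Df(0)(u,v)=(\sigma u,Sv),\qquad \sigma=2^{-g},$$
where $|Sv|_*\le\sigma_1|v|_*$ for some norm $|\cdot|_*$ and some $\sigma_1<\sigma$. Put $q_k=\max(|u_k|,|v_k|_*)$, which tends to zero.

**Step 2. Upper bounds and limits.**

Under the hypothesis of (ii),

$$
\xi_{k+1}=Df(0)\xi_k+O(q_k^2+2^{-\alpha k}).\tag{16}
$$

Thus $q_{k+1}\le(\sigma+cq_k)q_k+c2^{-\alpha k}$. This first shows that $q_k$ decays geometrically, so $\prod_k(1+cq_k/\sigma)$ is finite. Iterating then gives
$$q_k=O\Big(\sigma^k\sum_{l=0}^k\sigma^{-l}2^{-\alpha l}\Big).$$

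Let $2^k\le T\le2^{k+1}$. By Lemma 3, up to a rotation depending only on $k$,

$$
z_T=p_*+e^{sL_{p_*}}\xi_k+O(q_k^2+2^{-\alpha k}),\qquad s=\log(T/2^k).\tag{17}
$$

Both $e_T$ and $|z_T-\zeta_k|$ are therefore $O(q_k+2^{-\alpha k})$. This proves the error bound. The bound is summable in $k$, so $z_T$ converges, and so do $W_T$ and $M_T$. This proves (ii).

If $\alpha>g$, the errors in (16) remain summable after multiplication by $\sigma^{-k}$. Hence $\sigma^{-k}\xi_k\to(u_\infty,0)$ for some $u_\infty$. Equation (17) and the formula for $\delta F$ give
$$T^ge_T\longrightarrow\sqrt2\,|u_\infty|/\lambda_m.$$

**Step 3. Faster convergence is exceptional.**

Consider two sequences generated by the maps $f_k$ from time $l$ onward. Suppose both stay in a small fixed ball and tend to zero. Their difference evolves by $Df(0)$, up to a relative error
$$\eta_k=c(q_k+\tilde q_k+\varepsilon_{2^k}).$$
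Take the ball small and $l$ large, so that $\eta_k\le(\sigma-\sigma_1)/2$. Then the cone $|\delta v|_*\le|\delta u|$ is preserved, and within it

$$
|\delta u_{k+1}|\ge(\sigma-\eta_k)|\delta u_k|.\tag{18}
$$

Fix a rational $g'>g$. Since $\eta_k\to0$, (18) shows that two distinct sequences with $u_k=O(2^{-g'k})$ cannot differ at time $l$ by a vector in the cone. Their starting points therefore lie on a Lipschitz graph of $u$ over $v$, which is null. Pull back by $\pi$, apply Lemma 2(c), and take the union over $l$ and $g'$. The result is a null set of initial states.

At $p_*+\xi_k$, write $F=[F_1,F_2]$. Then $F_1\to I$, $A_2=BF_2$, and $F_1^\top F_2$ is a block of $F^\top F-P_*$. Hence $|u_k|\le c\,e_{2^k}$, which proves (i).

Under the hypothesis of (iii), Step 2 gives $\sum_k\eta_k<\infty$. By (18), two distinct sequences with $u_\infty=0$ cannot differ by a vector in the cone. The same graph argument shows that $u_\infty\ne0$ outside a null set. ∎

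### A.6 Proof of Theorem 5

Write the state as $(a,b)$ with $a\in\mathbb R^2$. Put $f=|a|/b$ and $\hat a=a/|a|=(\cos\psi,\sin\psi)$, and let $\hat a^\perp=(-\sin\psi,\cos\psi)$. The update commutes with rotations of the plane and with the scaling $(a,b,x)\mapsto(\gamma a,\gamma b,\sqrt\gamma\,x)$.

We choose the inputs by following one reference run. Derivatives are taken with the inputs held fixed.

**Step 1. Parallel inputs.**

The input $x=\sqrt{sb}\,\hat a$, with $s\ge0$, preserves $\hat a$ and replaces $f$ by $f(1+s)/(1+sf^2)$. Its derivative fixes the *angular* perturbation $(\hat a^\perp,0)$. On *radial* perturbations $(\alpha\hat a,\beta)$ it acts by
$$(\alpha,\beta)\mapsto(\alpha,\beta)+s(\alpha-f\beta)(1,2f).$$
Two choices of $s$ are useful.

- A *reset*, $s=1/f$, makes the new value of $f$ equal to one.
- A *fold*, $s=1/(2f^2-1)$, is available when $f^2>1/2$. Its radial derivative has kernel spanned by $(1,2f)$ and range spanned by $(f,1)$.

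We claim that, if $1<f\le\sqrt2$, three parallel inputs annihilate all radial perturbations. First apply a fold. It gives $f_1=2f^3/(3f^2-1)\in(1,f)$. A second input with parameter $s$ gives
$$f_2=\frac{f_1(1+s)}{1+sf_1^2}>\frac1{f_1}>\frac1{\sqrt2},$$
and sends the surviving direction to
$$(\alpha,\beta)=(f,1)+s(f-f_1)(1,2f_1).$$
At $s=0$, the quantity $\beta-2f_2\alpha$ is negative. As $s\to\infty$, it is asymptotic to $2s(f-f_1)(f_1-1/f_1)$, which is positive. Choose $s$ at which it vanishes. A final fold then annihilates the surviving direction.

**Step 2. A block with zero derivative.**

Start at $((1,0),1)$. The input $(1,2)$ gives $((2,2),2)$, where $f=\sqrt2$. Apply the three inputs of Step 1 and a reset. The range of the derivative now lies in the angular line, and $f=1$.

Rotate and rescale so that the state is again $((1,0),1)$. The inputs $(1,2)$ and $(0,\sqrt6)$ act as follows:
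$$
\begin{array}{llll}
\text{state:}&((1,0),1)&\mapsto((2,2),2)&\mapsto((2,8),8),\\
\text{perturbation:}&((0,1),0)&\mapsto((2,5),4)&\mapsto((2,8),10).
\end{array}
$$
The perturbation is now radial, and $f=\sqrt{68}/8\in(1,\sqrt2)$. Apply Step 1 and a reset once more.

These eleven inputs have zero total derivative at the starting state. They end at $f=1$ and multiply $b$ by a constant $\kappa>1$. By rotation and scaling, the block is available at every state with $f=1$, and its total squared input norm is $O(b)$.

**Step 3. The stream.**

Start at $((1,0),1)$ and proceed in stages. Stage $k$ begins with $f=1$ and $b=\gamma_k\ge1$. Present $\lceil k\gamma_k\rceil$ unit inputs
$$x=h\hat a+\sqrt{1-h^2}\,\hat a^\perp,\qquad h=\frac{k^{-2/3}}{2+\cos2\psi},$$
using the current reference direction each time. Then present a reset and the block of Step 2.

Each unit input multiplies $|a|^2$ by $1+2h^2/b+h^2/b^2$ and adds $f^2h^2$ to $b$. Throughout these inputs, $|a|$ and $b$ therefore equal $(1+O(k^{-1/3}))\gamma_k$. Each input advances $\psi$ by $(1+o(1))h/\gamma_k$, uniformly as $k\to\infty$.

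A full turn thus takes $(4\pi+o(1))k^{2/3}\gamma_k$ inputs, and the number of turns per stage tends to infinity. The average of $xx^\top$ over a turn tends to
$$\frac1{4\pi}\int_0^{2\pi}\hat a^\perp(\hat a^\perp)^\top(2+\cos2\psi)\,d\psi=\operatorname{diag}(3/8,5/8).$$

We have $\gamma_{k+1}/\gamma_k\to2\kappa$, so every time $T$ in a late stage $k$ satisfies $T\ge ck\gamma_k$. Up to that time, the inputs in incomplete turns, resets and blocks have total number and total squared norm $O(k^{2/3}\gamma_k)=o(T)$. Hence $C_T$ has the stated limit. Along the reference run, $b_T=O(\gamma_k)=o(T)$.

**Step 4. Nearby runs.**

Let $\delta_k\gamma_k$ be the distance of another run from the reference run at the start of stage $k$. Within distance $\gamma_k/2$ of the reference run, each unit input has Lipschitz constant $1+O(1/\gamma_k)$, by the derivative formula in Lemma 2. Together these inputs multiply small distances by at most $e^{O(k)}$.

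In units of $\gamma_k$, the reset and the block have uniformly bounded first and second derivatives near the reference run. The block has zero derivative on that run. So there is $c$ such that, for large $k$,
$$\delta_k\le e^{-ck}\quad\Longrightarrow\quad\delta_{k+1}\le e^{ck}\delta_k^2,$$
and the distance during the unit inputs is then at most $e^{ck}\delta_k\gamma_k$.

If $\delta_k<e^{-3ck}$ at one sufficiently large stage, the same inequality holds at all later stages. By continuity, this happens for an open neighborhood of the reference initial state. All these runs have $b_T=o(T)$. During the unit inputs, their filters approach the reference filter, which has length $1+o(1)$ and keeps making full turns. ∎

## References

Allen-Zhu, Z. and Li, Y. (2017). First efficient convergence for streaming k-PCA: a global, gap-free, and near-optimal rate. *FOCS*. arXiv:1607.07837.

Balsubramani, A., Dasgupta, S. and Freund, Y. (2013). The fast convergence of incremental PCA. *Advances in Neural Information Processing Systems* 26.

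Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités* XXXIII.

Centorrino, V., Bullo, F. and Russo, G. (2025). Similarity matching networks: Hebbian learning and convergence over multiple time scales. arXiv:2506.06134.

Chen, M., Yang, L. F., Wang, M. and Zhao, T. (2018). Dimensionality reduction for stationary time series via stochastic nonconvex optimization. *Advances in Neural Information Processing Systems* 31.

Földiák, P. (1989). Adaptive network for optimal linear feature extraction. *International Joint Conference on Neural Networks*.

Koch, O. and Lubich, C. (2007). Dynamical low-rank approximation. *SIAM Journal on Matrix Analysis and Applications* 29.

Kumar, S. and Sarkar, P. (2023). Streaming PCA for Markovian data. *Advances in Neural Information Processing Systems* 36.

Kushner, H. J. and Clark, D. S. (1978). *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer.

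Lipshutz, D. and Lipshutz, R. J. (2026). Global stability of a Hebbian/anti-Hebbian network for principal subspace learning. arXiv:2601.13170.

Muşat, A.-A. and Boumal, N. (2026). A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782.

Oja, E. (1982). Simplified neuron model as a principal component analyzer. *Journal of Mathematical Biology* 15.

Panageas, I., Piliouras, G. and Wang, X. (2019). First-order methods almost always avoid saddle points: the case of vanishing step-sizes. *Advances in Neural Information Processing Systems* 32.

Pehlevan, C., Hu, T. and Chklovskii, D. B. (2015). A Hebbian/anti-Hebbian neural network for linear subspace learning: a derivation from multidimensional scaling of streaming data. *Neural Computation* 27. arXiv:1503.00669.

Pehlevan, C., Sengupta, A. M. and Chklovskii, D. B. (2018). Why do similarity matching objectives lead to Hebbian/anti-Hebbian networks? *Neural Computation* 30. arXiv:1703.07914.

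Qiu, J., Ma, B., Milzarek, A. and Zhang, J. (2026). Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov-Perron framework. arXiv:2608.03001.
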